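# Left-to-Right Belief Propagation Guided Decimation Approaches the Rate-Distortion Limit on Tapered Spatially Coupled Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze lossy compression of a binary symmetric source by spatially coupled Low-Density Generator-Matrix codes with check degree $l\ge3$ and Poisson code-bit degrees. The encoder is Belief Propagation Guided Decimation with randomized rounding. It uses the unmodified message passing equations at a single inverse temperature $\beta$, and never resets its messages. Bits are fixed from left to right in small batches, and the encoder disregards some checks near the left end of the chain (a taper). Let $\beta$ be below the condensation threshold, the coupling width $w$ be large, and $L$ be the chain length. We let the block length tend to infinity and then the batch fraction tend to zero. We prove that the distortion is $(1-\tanh\beta)/2+O(w/L)$, and that the output is within relative entropy $O(w/L)$ per source bit of the Gibbs measure. For large check degrees the encoder therefore approaches the Shannon limit at every rate. The main step also applies without coupling: the algorithm follows the ideal decimation process as long as that process satisfies the Kesten–Stigum stability condition.

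## I. Introduction

A source word has exponentially many good representatives in a Low-Density Generator-Matrix (LDGM) code, and Belief Propagation (BP) alone does not select one. The usual remedy is Belief Propagation Guided Decimation (BPGD): fix a few bits according to their marginals, update the messages, and repeat. Decimation works well in practice [2], [3]. Polar codes provably reach the rate-distortion limit by a similar sequential rule [4], but there the marginals are exact.

Aref, Macris and Vuffray [1] observed that BPGD approaches the Shannon limit on simple spatially coupled LDGM codes. Their simulations and cavity computations indicate that the randomized version samples the Gibbs measure up to the condensation threshold $\beta_c$. They left the analysis of the decimation process open.

The accepted picture of BPGD is due to Montanari, Ricci-Tersenghi and Semerjian [5], [6]. It predicts that the algorithm behaves like an *ideal* process, in which the bits of an equilibrium configuration are gradually revealed, as long as density evolution for that process has no jump. Wang and He [7] used the same picture to design quantizers. BPGD has been analyzed rigorously for random XORSAT, where it reduces to unit clause propagation [8], and a failure result is known for $K$-SAT [9]. For other models, sequential samplers have recently been studied under the name of masked diffusions [10], [11], and annealing has been analyzed up to the reconstruction threshold [12]. We know of no proof of the prediction for the standard BP equations in lossy compression.

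The obstacle is that the encoder runs on its own earlier decisions, so it is not enough for BP to be accurate along the ideal process. The sum of the influences of distant bits may diverge even when the sum of their squares converges. A Lipschitz bound then cannot prevent small errors from growing.

In this contribution we prove that convergence of the sum of squares suffices, and that on a coupled chain it holds for all $\beta<\beta_c$. We keep the BP equations, the warm start and the randomized rounding of [1], with the batch decimation suggested there for linear complexity. We depart from [1] in three ways. Bits are fixed from left to right rather than by largest bias. The number of iterations between batches is prescribed in advance. Finally, the left end of the chain is tapered.

Section II sets up the ensembles, and Section III states the algorithm and the main theorem. Section IV introduces the ideal process and the general tracking theorem. Section V verifies its hypothesis for the coupled chain, using a conservation law related to the potential functions of [13], [14]. The tracking theorem is proved in the appendices. That proof borrows the counting interpretation of the Bethe entropy [15], [16], the driven subtrees of the dynamic cavity method [17], and two-norm inequalities in the style of [18].

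## II. Coupled LDGM Ensembles for Lossy Compression

### A. The Ensemble

The source word $x$ is uniform on $\{0,1\}^N$ and distortion is relative Hamming distance. Shannon's limit at rate $R\in(0,1)$ is $D_{\rm sh}(R)=h_2^{-1}(1-R)$.

The ensemble LDGM$(l,R,L,w,n)$ of [1] has $n$ checks at each position $c=1,\dots,L$ and $Rn$ code-bits at each position $z=1,\dots,L+w-1$. Each of the $l$ edges of a check at $c$ goes independently to a uniform code-bit in the window $\{c,\dots,c+w-1\}$. There are $N=nL$ checks and $M=Rn(L+w-1)$ code-bits. A word $u$ is decoded as $\hat x_a=\bigoplus_{i\in\partial a}u_i$.

Throughout, $l\ge3$ and $\lambda=l/R$. We assume either $w\ge2$ or $L=w=1$, the latter being the underlying uncoupled ensemble.

### B. Statistical Mechanics Formulation

Put $\sigma_i=(-1)^{u_i}$, $J_a=(-1)^{x_a}$, $\theta=\tanh\beta$ and
$$\psi_a=1+\theta J_a\prod_{i\in\partial a}\sigma_i .$$
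Under the *planted law* $P$, the graph $\Gamma$ is drawn from the ensemble and the spins are uniform. The $J_a$ are then independent, with probabilities $\psi_a/2$. The Gibbs measure of [1] is $P(\sigma\mid\Gamma,J)\propto\prod_a\psi_a$. We write
$$x\star y=\frac{x+y}{1+xy},\qquad \phi(x)=\sum_{\pm}\frac{1\pm x}{2}\ln(1\pm x)=\sum_{p=2,4,\dots}\frac{x^p}{p(p-1)} .$$

### C. The Condensation Threshold

A law on $[-1,1]$ is *channel symmetric* if it is the law of $\sigma\,\mathbb E[\sigma\mid Y]$ for a uniform spin observed through a symmetric channel. For independent $\mu,\mu'$ with such laws, the duality rule [19, Lemma 4.41] reads
$$\mathbb E\phi(\mu\star\mu')=\mathbb E\phi(\mu)+\mathbb E\phi(\mu')-\mathbb E\phi(\mu\mu').\tag{1}$$

A *fixed point* of density evolution is a channel symmetric law such that
$$\mu\overset{d}{=}\mathop{\star}_{a=1}^{r}\big(\theta J_a\mu_{a,1}\cdots\mu_{a,l-1}\big).$$
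Here $r$ is Poisson$(\lambda)$, the signs $J_a$ have mean $\theta$, the $\mu_{a,j}$ are copies of $\mu$, and all these variables are independent. The *complexity* of a fixed point is
$$\Sigma=R\,\mathbb E\phi(\mu)-l\,\mathbb E\phi(\theta\mu_1\cdots\mu_{l-1})+(l-1)\,\mathbb E\phi(\theta\mu_1\cdots\mu_l).\tag{2}$$
We define $\beta_c(l,R)$ as the infimum of the $\beta$ for which some nonzero fixed point has $\Sigma\le0$. The functional (2) is that of [1], where it is evaluated on the fixed point reached from perfect initial messages. Our definition tests all fixed points.

## III. Belief Propagation Guided Decimation

### A. The Encoder

The $j$th code-bit at position $z$ has *time* $t_i=z-1+j/(Rn)$. A *schedule of mesh* $\epsilon$ is a finite sequence $0=s_0\le s_1\le\cdots$ that ends at $L+w-1$ and has increments at most $\epsilon$. Bit $i$ is fixed in round $T_i=\min\{\tau:s_\tau\ge t_i\}$. Repeated values of $s_\tau$ allow any number of BP iterations between batches.

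A *profile* is a sequence $\rho_c\in(0,1]$. The encoder retains the first $\lfloor\rho_cn\rfloor$ checks at position $c$ and disregards the others.

**Algorithm 1.** Set $m_{i\to a}(0)=0$. In round $\tau=1,2,\dots$ do the following.

1. Set $\hat m_{a\to i}(\tau)=\theta J_a\prod_{j\in\partial a\setminus i}m_{j\to a}(\tau-1)$.
2. For each $i$ with $T_i=\tau$, independently draw $\sigma_i$ with mean $\star_{a\in\partial i}\hat m_{a\to i}(\tau)$.
3. Set $m_{i\to a}(\tau)=\sigma_i$ if $T_i\le\tau$, and $m_{i\to a}(\tau)=\star_{b\in\partial i\setminus a}\hat m_{b\to i}(\tau)$ otherwise.

With $m=\tanh\beta\eta$, these are the BP equations and the randomized rule of [1]. For a fixed schedule the algorithm takes $O(N)$ arithmetic operations. We write $Q$ for its law on a random graph and a uniform source, and $D_N$ for its expected distortion.

### B. Main Result

**Theorem 1.** *Let $l\ge3$, $R\in(0,1)$ and $0<\beta<\beta_c(l,R)$. There are constants $K,w_0,C$, depending only on $(l,R,\beta)$, with the following property. Let $w\ge w_0$ and $L\ge2Kw$, and use the taper*
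$$\rho_c=\min\{1,\ c/(Kw)\}.\tag{3}$$
*Then there is $\epsilon_0>0$ such that, for every schedule of mesh $\epsilon_0$,*
$$\limsup_{n\to\infty}\Big|D_N-\frac{1-\tanh\beta}{2}\Big|\le\frac{Cw}{L},$$
$$\limsup_{n\to\infty}\frac1N\,\mathbb E\,{\rm KL}\big(Q(\cdot\mid\Gamma,J)\,\big\|\,P(\cdot\mid\Gamma,J)\big)\le\frac{Cw}{L}.$$
*The distortion and the Gibbs measure refer to all $N$ checks, including those the encoder disregards.*

### C. Large Degree Limit

**Corollary 2.** *For every $R\in(0,1)$ and $\alpha>0$ there are $l,\beta,w,L$, a taper and a schedule such that, for all large $n$, Algorithm 1 has rate at most $R+\alpha$ and expected distortion at most $D_{\rm sh}(R)+\alpha$.*

*Proof.* By (1), a fixed point satisfies $\mathbb E\phi(\mu)\le\lambda\mathbb E\phi(\theta\mu_1\cdots\mu_{l-1})$. Since $x^2/2\le\phi(x)\le x^2$, a nonzero fixed point has $(\mathbb E\mu^2)^{l-2}\ge1/(2\lambda)$. Thus $\mathbb E\phi(\mu)\to\ln2$ as $l\to\infty$, uniformly over $\beta$ and over nonzero fixed points.

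Expand (2) in moments and use $ly^{l-1}-(l-1)y^l\le1$ on $[0,1]$. This gives $\Sigma\ge R\ln2-\phi(\theta)-o(1)$. Now $\phi(\theta)<R\ln2$ exactly when $(1-\theta)/2>D_{\rm sh}(R)$. Every such $\beta$ is therefore below $\beta_c$ for large $l$. Apply Theorem 1 with $L\gg w$. ∎

## IV. The Ideal Decimation Process

### A. The Limiting Tree

Fix the ensemble and a profile. As $n\to\infty$, the retained graph seen from a uniform code-bit $o$ converges locally to a unimodular random tree. A code-bit at $z$ has Poisson$(\lambda\rho_c/w)$ child checks at each position $c$ whose window contains $z$. A check has $l-1$ children, at independent uniform positions of its window. The time $t_v$ of a code-bit at $z$ is uniform on $(z-1,z)$.

The depth $|v|$ is the number of checks between $o$ and $v$. A subscript $v$ on a function of the tree means evaluation on the subtree $\mathbb T_v$. Given its root position, $\mathbb T_v$ has the law of the whole tree. We write $\mathbb E_z$ for conditioning on the root position.

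Both $P$ and $Q$ are defined on the tree. For a fixed schedule they are the local limits of their finite versions. The *history* $Y(s)$ consists of the tree with its positions and times, all the $J_a$, and the spins with $t_v\le s$. These spins are *fixed* and the others are *free*. The *ideal message* is
$$\mu(s)=\mathbb E_P[\sigma_o\mid Y(s)].$$

The *$k$-block* consists of the code-bits of depth less than $k$, their child checks, and the positions of the code-bits of depth $k$. The latter are its *leaves*. Let $\mu^k(s)$ be the conditional mean of $\sigma_o$ given the part of $Y(s)$ in the $k$-block. By martingale convergence $\mu^k(s)\to\mu(s)$ in $L^2(P)$.

Give the leaves independent spins with means $m=(m_v)$, and give the free bits of the block uniform spins. Let $Z(m)$ be the resulting average of $\prod\psi_a$ over the checks of the block. Let $F(m)$ be the mean of $\sigma_o$ under this weight. Let $\tilde P$ be the law in which the signs and fixed spins of the block are uniform, and the leaf subtrees are independent with law $P$. Then, on $Y(s)$,
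$$\mu(s)=F\big((\mu_v(s))_v\big),\qquad dP/d\tilde P=Z\big((\mu_v(s))_v\big).\tag{4}$$

### B. Influences

Consider the path from $o$ to $v$, with given messages entering from its sides. Summing out the interior spins gives a weight proportional to $\exp(g_0\sigma_o\sigma_v+g\sigma_o+g'\sigma_v)$, where $|g_0|+|g|\le\beta$ and $|g_0|+|g'|\le\beta$. Put $d_v=\tanh|g_0|$. By convention $d_o=1$, and $d_v=0$ if a bit of the path other than $v$ is fixed.

The path maps a field $h$ at $v$ to the field $g+\operatorname{atanh}(\tanh g_0\tanh(h+g'))$ at $o$. The absolute slope of this map lies between $d_v\operatorname{sech}^2(h+g')$ and $d_v$, and similarly in the other direction. Hence $d$ is submultiplicative along paths, and
$$d_v\le\theta^{|v|},\qquad |\partial F/\partial m_v|\le c_\theta d_v,\qquad c_\theta=(1-\theta)^{-2}.\tag{5}$$

Write $d_v(s)$ when the side messages are the ideal ones, and set
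$$\chi_k(s)=\max_z\mathbb E_{P,z}\sum_{|v|=k}d_v(s)^2 .$$
Under $P$ the products $J_a\prod_{i\in\partial a}\sigma_i$ are i.i.d. Quantities such as $d_v$ and $\sigma_v\mu_v$ depend on signs and spins only through these products. Since $d_v$ does not involve $\mathbb T_v$, we get $\chi_{k+k'}\le\chi_k\chi_{k'}$. The *Kesten–Stigum condition* on $[0,s^*]$ is
$$\lim_{k\to\infty}\chi_k(s)=0\quad\text{for every }s\in[0,s^*].\tag{KS}$$

It can be checked on finite blocks. Given $k_0$, put $e_k=\max_z\mathbb E_{P,z}(\mu^{k+k_0}-\mu^k)^2$. Let $\chi_{k_0}^{k_1}$ be $\chi_{k_0}$ computed with $\mu_v^{k_1}$ at the leaves of the $k_0$-block.

**Lemma 3.** *There is $\eta_0=\eta_0(k_0,l,\lambda,\theta)>0$ such that the inequalities*
$$c_\theta^2\chi_{k_0}^{k_1}<1/8,\qquad e_{k_1}<\eta_0\tag{6}$$
*imply $\chi_{k_0}\le1/4$ and $e_{k_1+jk_0}\le4^{-j}\eta_0$ for all $j$. Conversely, if $\chi_k\to0$ and $\max_z\mathbb E_{P,z}(\mu-\mu^k)^2\to0$, then (6) holds for some $k_0,k_1$.*

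*Proof.* Choose $\eta_0$ so that changing the leaf messages by at most $2\eta_0$ in conditional mean square changes $c_\theta^2\chi_{k_0}^{k_1}$ by at most $1/8$.

Replace the leaf messages $\mu_v^k$ by $\mu_v^{k+k_0}$ one at a time. The successive values of $F$ form a martingale. Its $v$th increment is at most $c_\theta d_v|\mu_v^{k+k_0}-\mu_v^k|$, and the last two factors are independent given the shape and positions of the block. Thus $e_{k+k_0}\le e_k/4$ as long as the messages involved are within $2\eta_0$ of $\mu^{k_1}$ in mean square. By induction and orthogonality of increments, they always are. So is their limit $\mu$, which gives $\chi_{k_0}\le1/4$. For the converse, take first $k_0$ and then $k_1$ large. ∎

Condition (6) is open in $s$. By compactness, (KS) therefore implies that on $[0,s^*]$
$$\chi_k\to0\text{ uniformly},\qquad \mu^k\to\mu\text{ uniformly in }L^2,\qquad s\mapsto\mu(s)\text{ is }L^2\text{-continuous}.\tag{7}$$

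### C. The Tracking Theorem

A *belief* $b$ is a function of the rooted history with values in $[-1,1]$, equal to $\sigma_o$ when $o$ is fixed. For beliefs, $b_i$ denotes the value on the whole tree rerooted at $i$. Let
$$\Phi_a(b)=\max_\pi\big\{\mathbb E_\pi\ln\psi_a-{\rm KL}(\pi\,\|\,\text{product of its marginals})\big\},$$
where $\pi$ ranges over the laws of $\sigma_{\partial a}$ with means $b_i$. This function is bounded and continuous. The Bethe functional under a law $Q$ is
$$\mathsf F_Q(b)=\mathbb E_Q\Big[\frac1l\sum_{a\in\partial o}\Phi_a(b)-\mathbf 1\{o\text{ free}\}\,\phi(b_o)\Big].$$

On the finite retained graph, let $P_0$ make all signs and fixed spins uniform. Let $\mathcal K_\tau$ be the limit of $M^{-1}{\rm KL}(Q\|P_0)$ for the history after round $\tau$. The limit exists because $\ln(dQ/dP_0)$ is a sum of local terms.

**Theorem 4.** *Fix the ensemble, a profile and $\beta$, and assume (KS) on $[0,s^*]$. As $\epsilon\to0$, uniformly over schedules of mesh $\epsilon$ and rounds with $s_\tau\le s^*$:*

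*i) on every fixed block, the laws of $Y(s_\tau)$ under $Q$ and $P$ are at total variation distance $o(1)$;*

*ii) $\mathcal K_\tau=\mathsf F_P(\mu(s_\tau))+o(1)$.*

The proof occupies Appendices A–C. For the underlying ensemble, it shows that BPGD in uniformly random order attains distortion $(1-\theta)/2$ whenever (KS) holds on $[0,1]$.

## V. Threshold Saturation

**Theorem 5.** *Let $\beta<\beta_c(l,R)$. If $K$ and $w$ are large enough, then for every $L\ge2Kw$ the chain with taper (3) satisfies (KS) on $[0,L-Kw]$.*

*Proof.* We first study a continuum tree of density $\rho\in(0,1]$. Positions are real. A code-bit at $z$ has child checks at rate $\lambda\rho$ on $[z-1,z]$, and a check at $c$ has children uniform on $[c,c+1]$. The spins at negative positions are fixed. For even $p$, put $M_p(z)=\mathbb E_z\mu^p$ and $a_p(c)=\int_c^{c+1}M_p$.

Moving the root to the right is equivalent to revealing fewer spins, so $M_p$ is nonincreasing. It is positive everywhere, since a finite subtree can connect any position to fixed spins.

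**Step 1: $M_2(z)\to0$ as $z\to\infty$.** Lowering $\rho$ discards observations, so we may take $\rho=1$. For the moment, keep only the checks with $c\le\ell$. Put $I(z)=\mathbb E_z\phi(\mu)$. By (1), an extra check at $c$ increases $I(z)$ by
$$G(c,z)=\sum_p\frac{\theta^p}{p(p-1)}\,a_p(c)^{l-1}\big(1-M_p(z)\big).$$
Differentiating the Poisson intensity gives
$$I'(z)=\lambda\big[G(z,z)\mathbf 1_{z\le\ell}-G(z-1,z)\big]\quad\text{on }(0,\ell+1).$$
Moreover $I(\ell+1)=0$ and $a_p'(c)=M_p(c+1)-M_p(c)$. Integrating, we find for $0<z<\ell$
$$I(z)=\lambda\int_{z-1}^zG(c,c+1)\,dc+\frac\lambda l\sum_p\frac{\theta^p}{p(p-1)}\big(a_p(z)^l-a_p(\ell)^l\big).$$
Drop the term $a_p(\ell)^l$ to get an upper bound. Let $\ell\to\infty$, using martingale convergence, and then $z\to\infty$. The law of $\sigma_o\mu$ converges to a fixed point, for which the bound reads $\Sigma\le0$. Since $\beta<\beta_c$, this fixed point is zero.

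**Step 2: a sum rule.** For $z\ge0$, let $\chi_k^\circ(z)$ be the expected sum of $d_v^2$ over the free $v$ of depth $k$. We claim that
$$\sum_k\chi_k^\circ(0)<\infty.\tag{8}$$
Reveal the spins in order of increasing position. The conditional mean of $\sigma_o$ is a martingale bounded by one. When $\sigma_v$ is revealed, its jump has conditional second moment at least ${\rm Cov}(\sigma_o,\sigma_v)^2$, the covariance being taken just before that moment. So the expected sum of these squared covariances is at most one.

By the Mecke formula, this sum is an integral over paths from $o$ to $v$, with independent side trees. With probability at least $e^{-2\lambda}$, independently of $d_v$, neither endpoint has another check. In that case $|{\rm Cov}|\ge c\,d_v$ for a constant $c>0$. The measure on paths is invariant under translation and reversal. Translating $v$ to $0$ and reversing the path gives (8).

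**Step 3: uniform decay.** Let $(Af)(z)=\int_0^\infty(1-|z-z'|)_+f(z')\,dz'$. Splitting a path after its first check gives
$$c\,\rho\,a_2(z)^{l-2}\,(A\chi_k^\circ)(z)\le\chi_{k+1}^\circ(z)\le\lambda l\,a_2(z-1)\,(A\chi_k^\circ)(z).\tag{9}$$
The upper bound is submultiplicativity, with $l\ge3$. For the lower bound, restrict to the event that the junction bit has no check off the path. The two influences then multiply, up to a factor of at least $\operatorname{sech}^2(2\beta)$.

By the lower bound, if $\sum_k\chi_k^\circ$ is finite at $z$, then it is integrable within distance $3/4$ of $z$. Starting from (8), it is thus locally integrable on $[0,\infty)$. The upper bound then gives $\chi_k^\circ\to0$ uniformly on compact sets. By Step 1, $\chi_{k+1}^\circ(z)\le\frac12\sup\chi_k^\circ$ outside a compact set. Hence $\sup\chi_k^\circ\to0$, and so $\chi_{k+1}\le\lambda l\sup\chi_k^\circ\to0$.

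The functions $\mathbb E_z(\mu^k)^2$ are equi-Lipschitz on $z\ge0$ and increase to $M_2$, which vanishes at infinity. So $\mu^k\to\mu$ in $L^2$ uniformly in $z$. As in Lemma 3, (6) holds for some $k_0,k_1$, with suprema over $z$. It holds trivially for $\rho=0$, and it is open in $\rho$. Finitely many pairs $(k_0,k_1)$ therefore cover $\rho\in[0,1]$, with uniform slack.

**Step 4: the discrete chain.** Condition (6) involves only blocks of some bounded depth $k$. If the root position is entirely fixed, both quantities in (6) vanish there. They also vanish if the root is more than $(k+1)w$ to the right of $s$, because all messages in the block are then zero and $l\ge3$.

For the remaining roots, rescale positions by $w$. The shape of the block and its pattern of fixed bits are then within total variation $O(1/K+1/w)$ of the continuum tree with $\rho=\min\{1,s/(Kw)\}$. This is uniform in $s\le L-Kw$. So (6) holds for large $K$ and $w$, and Lemma 3 gives (KS). ∎

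*Proof of Theorem 1.* Apply Theorem 4 at the last round with $s_\tau\le L-Kw$. All but $O(Kwn)$ checks are then retained and have all their bits fixed. By i), each of them is violated with probability $(1-\theta)/2+o(1)$. This proves the first claim.

Each such check contributes $\phi(\theta)$ to $M\mathsf F_P(\mu)$, and each of the $O(Kwn)$ later decisions adds at most $\ln2$ to the relative entropy. By ii), at the end of the algorithm,
$${\rm KL}(Q\|P_0)\le N\phi(\theta)+O(Kwn).$$
By the first claim, $\mathbb E_Q\sum_a\ln\psi_a=N\phi(\theta)+O(Kwn)$. The difference of these two quantities is ${\rm KL}(Q\|P)$. By the chain rule it bounds the conditional relative entropy. ∎

## VI. Conclusion

We have shown that BPGD with the standard messages follows the ideal decimation process under the Kesten–Stigum condition. On a tapered coupled chain decimated from left to right, this condition holds up to the condensation threshold, and the Shannon limit is approached for large degrees.

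Several questions remain open. We do not treat the largest-bias order or the hard decisions of [1]. For fixed $l$ we reach the equilibrium distortion at $\beta_c$, and we do not claim the optimal distortion of the ensemble. The taper is used to start the encoding wave without a jump, and we do not know how to dispense with it. Finally, the proof gives no useful bound on $\epsilon_0$, and hence none on the number of iterations as a function of the gap to the Shannon limit.

## Appendix A: Two Properties of the Bethe Functional

In the appendices the ensemble, the profile and $\beta$ are fixed. Constants may depend on them, but not on the schedule.

A function is *local* if it depends on a block of fixed depth, with times entering only through rounds. On a finite graph it is evaluated on the computation tree. A function $f$ is *$(k,D_0)$-tame* if it is the product of two factors:

- a local function of the $k$-block and of $\sigma_o$, bounded by one;
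- the indicator that all code-bits of depth at most $k$ have degree at most $D_0$.

Given a belief $b$, let $f^b$ be the average of $f$ over a spin $\sigma_o$ with mean $b_o$.

**Lemma 6.** *For every round $\tau$, local belief $b$ and $(k,D_0)$-tame $f$,*
$$(\mathbb E_Qf^b-\mathbb E_Pf)^2\le C_{k,D_0}\big(\mathcal K_\tau-\mathsf F_Q(b)\big).\tag{10}$$

*Proof.* Let $\omega$ be the history on the finite graph. Color each node by its marked computation tree, to a depth that determines $b$ and $f$. The *type* of an edge is the pair of colors at its ends.

Permute the code-bit endpoints among edges of equal type. By induction on the depth, this preserves all colors. The resulting orbits partition the histories, and $P_0$ is uniform on each orbit. For any $\alpha>0$, all but an expected fraction $\alpha$ of the edges have one of boundedly many types. This justifies the $o(n)$ terms below, which are meant in mean over the graph.

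Given $\sigma$, let $\mathbf c(\sigma)$ list the number of plus spins on the edges of each type. For a uniform element of the orbit, the checks see a uniform arrangement of spins with these counts. Let $\Lambda(\mathbf c)$ be the logarithm of the mean of $\prod_a\psi_a$ over such arrangements. Flipping one uniformly chosen spin shows that $\Lambda$ is $2\beta$-Lipschitz in $\ell^1$.

Draw the spins seen by each check independently from the maximizer in $\Phi_a(b)$. Let $\mathbf c'$ be their counts, and let $H$ denote entropy. Apply the Gibbs variational principle conditionally on $\mathbf c'$. The expected logarithm of the number of arrangements is at most the sum of the single-edge entropies. Hence
$$\mathbb E\Lambda(\mathbf c')\ge\sum_a\Phi_a(b)-H(\mathbf c')=\sum_a\Phi_a(b)-o(n).$$

Next draw $\sigma$ from the product law with means $b_i$. Then $\mathbf c(\sigma)$ and $\mathbf c'$ have the same mean, and both are within $o(n)$ of it in $\ell^1$. Use the variational principle again, now for $\sigma$. For any real $\alpha$,
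$$\ln\operatorname{Av}\Big[e^{\alpha\sum_if_i}\prod_a\psi_a\Big]\ge\sum_a\Phi_a(b)-\sum_{i\text{ free}}\phi(b_i)+\alpha\sum_if_i^b-o(n),$$
where Av averages over the orbit and over uniform free spins.

The $P_0$-mean of this average is $\mathbb E_P\exp(\alpha\sum f_i)$. Since $f$ is tame, $\sum f_i$ has bounded differences in the spins, the endpoints of the checks and the channel noise. McDiarmid's inequality bounds the logarithm of this mean by $\alpha\mathbb E_P\sum f_i+C_{k,D_0}\alpha^2M/4$.

Now use the entropy inequality
$$\mathbb E_QX\le{\rm KL}(Q\|P_0)+\ln\mathbb E_{P_0}e^X,\tag{11}$$
which holds for any two laws. Let $n\to\infty$ and optimize over $\alpha$. ∎

On the tree, let $m_v(\tau)$ be the message from $v$ to its parent. It is a function of the history of $\mathbb T_v$. Let $m(\tau)$ be the same function at the root, and put $\nabla m(\tau)=m(\tau)-m(\tau-1)$. Let $b^\tau$ be the belief equal to $\star_a\hat m_{a\to i}(\tau+1)$ at the bits that are free after round $\tau$.

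**Lemma 7.** *We have*
$$|\mathcal K_\tau-\mathsf F_Q(b^\tau)|\le C\,\mathbb E_Q\sum_{\substack{v\ne v'\\|v|=|v'|=1}}\ \sum_{\tau'\le\tau}|\nabla m_v(\tau')|\,|\nabla m_{v'}(\tau')|+r_\tau,\tag{12}$$
*where $r_\tau$ tends to zero with $\mathbb E_Q\sum_{|v|=1}|\nabla m_v(\tau)|$.*

*Proof.* On the finite graph, follow the quantity
$$\mathcal B=\sum_a\ln\Big(1+\theta J_a\prod_im_{i\to a}\Big)+\sum_i\ln Z_i-\sum_{(i,a)}\ln(1+m_{i\to a}\hat m_{a\to i}).$$
Here $Z_i=\prod_a(1+\sigma_i\hat m_{a\to i})$, averaged over a uniform $\sigma_i$ if $i$ is free. Initially $\mathcal B=0$. Step 2 of the algorithm increases $\mathcal B$ by exactly the increment of $\ln(dQ/dP_0)$.

In step 1, changing a single message entering $i$ leaves $\mathcal B$ unchanged. The mixed second derivatives of $\ln Z_i$ are bounded. So the total change at $i$ is at most $C$ times the sum of products of increments of distinct incoming messages. The same holds at the checks in step 3. Since $l\ge3$, all these errors are covered by the sum in (12).

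Stop after step 1 of round $\tau+1$, and put $b_{ai}=m_{i\to a}\star\hat m_{a\to i}$. By the variational principle, the term of check $a$ minus its edge terms equals
$$\Phi_a(b_{a\cdot})-\sum_i\mathbb E_{b_{ai}}\ln(1+\sigma\hat m_{a\to i}),$$
while
$$\ln Z_i=\sum_a\mathbb E_{b_i^\tau}\ln(1+\sigma\hat m_{a\to i})-\mathbf 1\{i\text{ free}\}\phi(b_i^\tau).$$
Finally, $|b_{ai}-b_i^\tau|$ is at most $C$ times the sum of the last increments of the messages entering $i$. Uniform continuity of $\Phi_a$ gives the term $r_\tau$. ∎

## Appendix B: Tracking under Linear Stability

For a function $\Delta\in L^2(P)$ of $Y(s)$, linearized BP is the bounded operator
$$B_s\Delta=\sum_{|v|=1}\frac{\partial\mu}{\partial\mu_v}\,\Delta_v .$$
Condition (KS) controls the diagonal terms of $\|B_s^k\Delta\|^2$ but not the cross terms. Here we assume that these are controlled too. Appendix C removes the assumption.

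**Proposition 8.** *The conclusions of Theorem 4 hold if, besides (KS),*
$$\lim_{k\to\infty}\ \sup_{s\le s^*}\|B_s^k\|=0.\tag{13}$$

Write $Y_\tau=Y(s_\tau)$. Fix $k_0$ such that, for all $s\le s^*$,
$$c_\theta\theta^{k_0}\le\tfrac14,\qquad 2c_\theta^2(L+w)\chi_{k_0}(s)+\|B_s^{k_0}\|^2\le\tfrac1{32}.\tag{14}$$
Unless another depth is specified, "block" and "leaves" refer to the $k_0$-block. The size of any fixed block has all exponential moments.

### A. Driven Trees

A *driven law* is the law of the algorithm on the tree when the root receives an extra message in $[-\theta,\theta]$ in each round. This input may depend on the past history and on independent randomness. Let $\bar{\mathbb E}$ be the supremum of expectations over driven laws. Inside a driven tree, each subtree is itself driven.

**Lemma 9.** *Condition on the shape and positions of the block. For nonnegative functions $X^{(v)}$ of the histories of distinct leaf subtrees, and any driven law,*
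$$\mathbb E\prod_vX^{(v)}\le\prod_v\bar{\mathbb E}_{z_v}X^{(v)} .$$

*Proof.* Let $V_v(\tau)$ be the supremum, over future inputs to $\mathbb T_v$, of the conditional mean of $X^{(v)}$ given its history and its past inputs. This is a nonnegative supermartingale under any input. In each round, the decisions in distinct subtrees are conditionally independent. So $\prod_vV_v$ is a supermartingale, and its initial factors are independent. ∎

**Lemma 10.** *There is $\delta_0>0$ such that, for every interval $W\subset[0,s^*]$ of length at most $\delta_0$, the sum $S=\sum_{y:\,t_y\in W}d_y(t_y)^2$ satisfies $\mathbb E_Pe^{\beta^2S}\le2$.*

*Proof.* For a leaf $v$, let $\bar d_v=\sup_{s\in W}d_v(s)$. By (7), (14) and Doob's inequality, $\max_z\mathbb E_z\sum_v\bar d_v^2\le1/2$ for small $\delta_0$. Let $S^0$ count the bits of the block with time in $W$. Submultiplicativity and convexity give
$$e^{\beta^2S}\le e^{\beta^2S^0}\prod_v\Big(1+\bar d_v^2\big(e^{\beta^2S_v}-1\big)\Big).$$
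The $S_v$ are conditionally independent, and $S_v$ is independent of $\bar d_v$.

Suppose that $\max_z\mathbb E_z(e^{\beta^2S_v}-1)\le g\le1$. Expand the product, and bound $\bar d_v$ by one in the terms of order two or more. The corresponding quantity at the root is then at most $o_{\delta_0}(1)+g/2+Cg^2$. This is at most $g$ if first $g$ and then $\delta_0$ are small. Conclude by induction on a truncation depth and monotone convergence. ∎

### B. The Induction Hypothesis

Let $\tilde Q$ be the law in which the signs and fixed spins of the block are uniform, and each leaf subtree runs the algorithm in isolation. Let $\Psi_\tau=dQ/d\tilde Q$ on $Y_\tau$. Put $A=2^{\lceil2s^*/\delta_0\rceil}$. Consider three statements about $Y_\tau$:

- **(H1)** Every driven law has relative entropy at most $A$ with respect to $Q$.
- **(H2)** $\mathbb E_{\tilde Q}\big|\Psi_\tau-Z\big((\mu_v^{k_1}(s_\tau))_v\big)\big|\le\gamma$.
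- **(H3)** On the $(k_1+k_0)$-block, $Q$ and $P$ are within total variation $\gamma$.

Further constants will be chosen in the order $q,\eta,\delta,\gamma,k_1$, and then $\epsilon\to0$. All three statements hold at $\tau=0$. Assume that they hold up to a round $\bar\tau$ with $s_{\bar\tau}\le s^*$.

For a vector $\Delta=(\Delta(\tau))_\tau$ of functions of $Y_{\bar\tau}$, with Euclidean length $|\Delta|$, define
$$\|\Delta\|=(\mathbb E_Q|\Delta|^2)^{1/2},\qquad[\Delta]=(\bar{\mathbb E}|\Delta|^q)^{1/q}.$$
We consider two relations between such vectors:

- **(a)** $\Delta'(\tau)=\sum_vc_v(\tau)\Delta_v(\tau-k_0)$, where $c_v(\tau)$ is a difference quotient of $F$ in its $v$th argument, and all quantities indexed by $\tau$ are functions of $Y_\tau$.
- **(b)** $\Delta'(\tau)^2\le\sum_vd_v^2\,\Delta_v(\tau+k_0)^2$, where $d_v$ may depend on $\tau$.

We call the coefficients *accurate* if two conditions hold for each $\tau\le\bar\tau$ at which they are used. First, each leaf argument is a function $m'$ of its own subtree, with $\|m'-\mu^{k_1}(s_\tau)\|\le\eta$. Second, each bit of the block is treated as fixed or free according to some round within $2k_0$ of $\tau$.

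**Lemma 11.** *For suitable constants there is $C_A$, independent of $\gamma$ and $k_1$, such that the norm $\mathcal N(\Delta)=[\Delta]+4C_A\|\Delta\|$ satisfies*
$$\mathcal N(\Delta')\le\tfrac34\,\mathcal N(\Delta)$$
*whenever (a) or (b) holds with accurate coefficients.*

*Proof.* **The strong norm.** By (5) and (14), $|\Delta'|\le\frac14\sum_v|\Delta_v|$. Expand the $q$th power and apply Lemma 9. The terms involving a single leaf total at most $C_0[\Delta]^q$, with $C_0$ independent of $q$.

By Hölder's inequality, for $1\le p\le q$,
$$\bar{\mathbb E}|\Delta|^p\le[\Delta]^p\big(\bar{\mathbb E}|\Delta|/[\Delta]\big)^{(q-p)/(q-1)}.$$
So the terms involving several leaves total at most $C_q\,\bar{\mathbb E}|\Delta|\,[\Delta]^{q-1}$. Fix an integer $q\ge4$ with $C_0\le(3/2)^q$.

By (H1), an event of $Q$-probability $\alpha$ has driven probability at most $(A+1)/\ln(1/\alpha)$. Hence, for every $r>1$,
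$$\bar{\mathbb E}|\Delta|\le r\|\Delta\|+[\Delta]\sqrt{(A+1)/(2\ln r)} .$$
Taking $r$ large and using Young's inequality, we obtain
$$[\Delta']\le\tfrac12[\Delta]+C_A\|\Delta\|.\tag{15}$$

**The weak norm.** In case (a), split the rounds into $O(1/\delta)$ groups, in each of which $s_\tau$ varies by at most $\delta$. Let $\tau'$ be the last round of a group. In case (b), use a single group with $\tau'=\bar\tau$.

Let $Z'$ be the function $Z$ in (H2) at round $\tau'$, and let $X$ be the sum of $\Delta'(\tau)^2$ over the group. By Cauchy–Schwarz and (15),
$$\mathbb E_QX\le\mathbb E_{\tilde Q}[Z'X]+\sqrt{\gamma\,\mathbb E_QX^2}\le\mathbb E_{\tilde Q}[Z'X]+C\sqrt\gamma\,[\Delta]^2.\tag{16}$$
We claim that, for each $\tau$,
$$\mathbb E_{\tilde Q}[Z'\Delta'(\tau)^2]\le\tfrac1{16}\|\Delta(\tau\mp k_0)\|^2.\tag{17}$$

Under $\tilde Q$ the leaf subtrees are independent given the block. By (H3), we can couple each of them to a planted subtree that agrees with it on its $k_1$-block, except with probability $O(\gamma)$. This puts ideal messages $\mu_v(\cdot)$ on the same probability space.

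Take $\delta$ and $\gamma$ small and $k_1$ large. By (7), the arguments of $Z'$ are within $O(\eta)$ of $\mu_v(s_{\tau'})$ in $L^2$. Those of the coefficients are within $O(\eta)$ of $\mu_v(s_\tau)$, and in case (a) also of $\mu_v(s_{\tau'})$. The corresponding patterns of fixed bits agree except with probability $O(\eta)$.

For a diagonal term, use $|c_v|\le c_\theta d_v$ and $Z'\le2Z'|_{m_v=0}$. Neither bound involves $\mathbb T_v$, so the second moment of $\Delta_v$ factors out. With ideal arguments, $Z|_{m_v=0}$ is the average of $Z$ over $\mathbb T_v$. By (4), the diagonal terms total at most
$$\big(2c_\theta^2(L+w)\chi_{k_0}(s_\tau)+o_\eta(1)\big)\,\|\Delta(\tau\mp k_0)\|^2 .$$

Cross terms occur only in case (a). Replace $Z'c_vc_{v'}$ by its ideal value at time $s_{\tau'}$. Since $\Delta_v$ and $\Delta_{v'}$ are independent, Cauchy–Schwarz bounds the total error by $o_\eta(1)\|\Delta(\tau-k_0)\|^2$. We may then replace $\Delta_v(\tau-k_0)$ by its conditional mean $\varphi$ given $z_v$ and $\mu_v(s_{\tau'})$. What remains are the cross terms of $\|B_{s_{\tau'}}^{k_0}\varphi\|^2_{L^2(P)}$, and they are at most this squared norm.

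In case (a) the diagonal terms may also be evaluated at $s_{\tau'}$. Thus (14) gives (17) for small $\eta$.

Summing (16) and (17) gives
$$\|\Delta'\|\le\tfrac14\|\Delta\|+C\delta^{-1/2}\gamma^{1/4}[\Delta].$$
For small $\gamma$, this and (15) prove the lemma. ∎

### C. Proof of Proposition 8

We show that (H1)–(H3) extend to round $\bar\tau+1$, provided $s_{\bar\tau+1}\le s^*$ and $\epsilon$ is small. All bounds are uniform in the schedule and in $\bar\tau$.

**Step 1: three applications of Lemma 11.** We have
$$m(\tau)=F_\tau\big((m_v(\tau-k_0))_v\big),$$
where $F_\tau$ treats a bit $y$ of the block as fixed when $T_y\le\tau-|y|$. Messages at nonpositive rounds are zero.

*Locality.* Let $m^{[k]}(\tau)$ be the value of $m(\tau)$ when the messages at depth $k$ are replaced by zero. It equals $\mu^k(s_\tau)$ except with probability $O_k(\epsilon)$. For a given $\tau$, consider the differences
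$$m^{[k_1+(j+1)k_0]}(\tau)-m^{[k_1+jk_0]}(\tau),\qquad j\ge0,$$
as vectors with one nonzero coordinate. Consecutive ones are related by (a).

By (H3), (7) and (H1), the first difference has norm $\mathcal N\le\eta/16$ for every $\tau\le\bar\tau$, if $\gamma$ is small and $k_1$ is large. By induction on $j$, the coefficients are accurate and the $j$th difference has norm at most $(3/4)^j\eta/16$. In particular the true messages are accurate arguments. Moreover, along $k=k_1+jk_0$,
$$\sup_{\tau\le\bar\tau}\big[m(\tau)-m^{[k]}(\tau)\big]\le C(3/4)^{j}.\tag{18}$$

*Increments.* To pass from $m(\tau-1)$ to $m(\tau)$, change the leaf arguments one at a time, and then replace $F_{\tau-1}$ by $F_\tau$. This gives
$$\nabla m(\tau)=\Delta^0(\tau)+\sum_vc_v(\tau)\nabla m_v(\tau-k_0).$$
Here $\Delta^0(\tau)$ vanishes unless $T_y=\tau-|y|$ for some bit $y$ of the block, so $\mathcal N(\Delta^0)\le C$. Iterating, we obtain for the rounds up to $\bar\tau$
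$$\nabla m=\sum_{j\ge0}\Delta^j,\qquad[\Delta^j]\le C(3/4)^j .\tag{19}$$
The coordinate $\Delta^j(\tau)$ vanishes unless $T_y=\tau-|y|$ for some $y$ of depth less than $(j+1)k_0$.

*Influences.* Given the history, an input at the root can affect the decision of $y$ only along the path to $y$, starting in round $T_y-|y|$. Let $\tilde d_y$ be the influence of this path, computed with the side messages and fixed bits that the signal meets. It is a function of $Y_{T_y-1}$.

The input changes the field at $y$ by at most $\beta\tilde d_y$. The relative entropy between the two laws of that decision is therefore at most $\beta^2\tilde d_y^2/2$.

Let $\Xi^j(\tau)^2$ be the sum of $\tilde d_y^2$ over the $y$ with $jk_0\le|y|<(j+1)k_0$ and $T_y=\tau+|y|\le\bar\tau+1$. Consecutive vectors $\Xi^j$ are related by (b), with accurate coefficients. Hence
$$\bar{\mathbb E}\sum_{|y|\ge jk_0,\ T_y\le\bar\tau+1}\tilde d_y^2\le C(3/4)^{2j}.\tag{20}$$

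**Step 2: (H3).** In (12), split each increment by (19) into the terms with $j<j_0$ and the rest. By Cauchy–Schwarz, the rest contributes at most $C(3/4)^{j_0}$. The product of two initial parts vanishes unless two distinct bits of bounded depth have rounds at bounded distance. This has probability $O_{j_0}(\epsilon)$. By (18), also $r_{\bar\tau}\to0$. Thus
$$\mathcal K_{\bar\tau}-\mathsf F_Q(b^{\bar\tau})=o(1).\tag{21}$$

Apply Lemma 6 to functions $f$ of the history alone, and then let $D_0\to\infty$. Given the rounds, the exact times are independent of everything else under both laws. So $Q$ and $P$ are within total variation $o(1)$ on every fixed block of $Y_{\bar\tau}$. One more round alters such a block with probability $O(\epsilon)$. The same conclusion therefore holds for $Y_{\bar\tau+1}$, which gives (H3).

**Step 3: (H1).** Fix a driven law. The $i$th group of rounds consists of the $\tau\le\bar\tau+1$ with $s_\tau\in((i-1)\delta_0/2,\,i\delta_0/2]$. Let $A_i$ be the relative entropy with respect to $Q$ at the end of this group. Let $S_i$ be the sum of $\tilde d_y^2$ over the bits fixed during it. Then
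$$A_i\le A_{i-1}+\tfrac12\beta^2\,\mathbb ES_i .$$

Restrict $S_i$ to a large fixed depth and cap it at a large constant, obtaining $S_i'$. By (20), this changes its driven mean by an arbitrarily small amount. By (18), Step 2 and (7), each $\tilde d_y$ of bounded depth may be replaced under $Q$ by its ideal version $d_y(t_y)$ under $P$.

Lemma 10 then gives $\mathbb E_Qe^{\beta^2S_i'}\le2+o(1)$. By (11), $\beta^2\mathbb ES_i\le A_i+1$ for small $\epsilon$. Therefore $A_i\le2A_{i-1}+1$, so $A_i<2^i$. This is (H1).

**Step 4: (H2).** Let $\Psi^k$ be the density with respect to $\tilde Q$ of a modified process. In it, bits of depth at most $k$ use the true rule, and deeper bits use the rule of their isolated leaf subtree. By (20) and Pinsker's inequality, $\mathbb E_{\tilde Q}|\Psi_{\bar\tau+1}-\Psi^k|\to0$ as $k\to\infty$, uniformly in $\epsilon$.

The density $\Psi^k$ is a product of one bounded factor for each bit of depth at most $k$. Each factor is a continuous function of finitely many upward messages from depth $k+1$. The rounds of these messages are determined by the times above that depth. By (18), these messages are close to local functions.

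So for each $\alpha>0$ there is $k'\ge k_0+k_1$, independent of $\epsilon$, such that $\Psi_{\bar\tau+1}$ is within $\alpha$ in $L^1(\tilde Q)$ of its conditional mean given the $k'$-block. On that block, Step 2 lets us replace $Q$ and $\tilde Q$ by $P$ and $\tilde P$. By (4), the left side of (H2) is at most
$$\alpha+o(1)+\sup_{s\le s^*}\mathbb E_{\tilde P}\big|Z((\mu_v(s))_v)-Z((\mu_v^{k_1}(s))_v)\big| .$$
By (7), the last term is below $\gamma/2$ for large $k_1$. This gives (H2).

The hypotheses thus hold in all rounds with $s_\tau\le s^*$. Step 2 proves part i) of Theorem 4. Part ii) follows from (21), since (18), (7) and i) give $\mathsf F_Q(b^\tau)=\mathsf F_P(\mu(s_\tau))+o(1)$. ∎

## Appendix C: Proof of Theorem 4

It remains to derive (13) from (KS). The cross terms are governed by an operator whose spectrum is real and nonnegative, because the degrees are Poisson. Stability can therefore be lost only through an eigenvalue equal to one, and Lemma 6 excludes this. In this appendix all expectations are under $P$, and $\|\cdot\|$ applied to functions of the tree is the norm of $L^2(P)$.

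**Step 1: a recursion for moments.** For odd $p$, put $\mathsf u(\Delta)_{z,p}=\mathbb E_z[\Delta\mu^p]$. Define
$$(\mathcal C\mathsf u)_{z,p}=\frac{\lambda(l-1)}{w^2}\sum_{c}\rho_c\,\theta^{p+1}a_{p+1}(c)^{l-2}\sum_{z'=c}^{c+w-1}\mathsf u_{z',p}.$$
The sum is over the $c$ whose window contains $z$, and $a_{p+1}(c)$ is the average of $\mathbb E_{z'}\mu^{p+1}$ over that window. The operator $\mathcal C$ is positive semidefinite and compact on $\ell^2$, and $\mathcal C^{1/2}$ maps bounded sequences into $\ell^2$.

Identify sequences with power series in the Hardy space of the unit disc. The operators
$$(U_hf)(y)=\frac{\operatorname{sech}h}{1+y\tanh h}\,f(y\star\tanh h)$$
form a strongly continuous one-parameter unitary group. Put
$$\mathcal V_z=\mathbb E_z[\operatorname{sech}(h)\,U_h],\qquad h=\operatorname{atanh}\mu,$$
where fixed roots contribute zero.

Let $\nu$ be the intensity of the check fields $\hat h$ entering a free root when the signs of its checks are uniform. This measure is symmetric. By (4), $P$ tilts the Poisson process of these fields by $\cosh h\prod_a\operatorname{sech}\hat h_a$, where $h=\sum_a\hat h_a$. Therefore
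$$\mathcal V_z=P_z(o\text{ free})\,\exp\int\big(\operatorname{sech}(\hat h)\,U_{\hat h}-1\big)\,\nu(d\hat h).$$
The exponent is self-adjoint, so $\mathcal V_z$ is positive semidefinite. It also preserves odd series. Let $\mathcal V=\bigoplus_z\mathcal V_z$, restricted to odd series.

Now single out one check at the root by the Mecke formula. Let $\hat m$ be its message, $\hat\Delta$ its linearized change, and $\mu'$ the root message without it. The extra tilt is $1+\mu'\hat m$, and $\partial\mu/\partial\hat m=(1-\mu'^2)/(1+\mu'\hat m)^2$. So this check contributes
$$\hat\Delta\;\mathbb E_z\frac{(1-\mu'^2)(\mu'+\hat m)^p}{(1+\mu'\hat m)^{p+1}}=\hat\Delta\,(\mathcal V_zy^p)(\hat m)$$
to $\mathsf u(B_s\Delta)_{z,p}$. For odd $p'$, the integral of $\hat\Delta\,\hat m^{p'}$ over checks is $(\mathcal C\mathsf u(\Delta))_{z,p'}$. Hence
$$\mathsf u(B_s\Delta)=\mathcal V\mathcal C\,\mathsf u(\Delta).\tag{22}$$

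Let $\mathcal S=\mathcal C^{1/2}\mathcal V\mathcal C^{1/2}$ and $\kappa(s)=\|\mathcal S\|$. Then $(\mathcal V\mathcal C)^k=\mathcal V\mathcal C^{1/2}\mathcal S^{k-1}\mathcal C^{1/2}$. By (7), $\mathcal V$ is strongly continuous in $s$ and $\mathcal C^{1/2}$ is norm continuous. Since $\mathcal C^{1/2}$ is compact, $\kappa$ is continuous. Also $\kappa(0)=0$, because $l\ge3$.

**Step 2: moments control the cross terms.** There are $k$ and $C$ such that, for all $s\le s^*$,
$$\|B_s^k\Delta\|\le\tfrac12\|\Delta\|+C\,|\mathsf u(\Delta)|_\infty.\tag{23}$$
Indeed, expand the square using (4). As in Lemma 11, the diagonal terms total at most $2c_\theta^2(L+w)\chi_k\|\Delta\|^2$. This is at most $\|\Delta\|^2/8$ for large $k$.

The cross terms have the form $\sum_{z,z'}\mathbb E[G_{zz'}(\mu,\mu')\Delta\Delta']$, for two independent trees rooted at $z$ and $z'$. The kernels $G_{zz'}$ are bounded and Lipschitz on $[-1,1]^2$, uniformly in $s$. They are odd in each variable, as one sees by flipping the sign of the check above a leaf. Approximate them uniformly by odd polynomials with bounded degrees and coefficients. The cross terms are then at most $\|\Delta\|^2/8+C|\mathsf u(\Delta)|_\infty^2$, which proves (23).

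By (22) and (23), condition (13) holds on any closed interval $[0,s]$ on which $\kappa<1$. Suppose, for a contradiction, that there is a first time $s^\dagger\le s^*$ with $\kappa(s^\dagger)=1$.

**Step 3: a nonzero solution of $B\Delta=\Delta$.** Work at time $s^\dagger>0$, and write $B=B_{s^\dagger}$. Since $\mathcal S$ is compact and positive semidefinite, $\mathcal S^k$ converges geometrically, and $\mathcal V\mathcal C\mathsf u^*=\mathsf u^*$ for some $\mathsf u^*\ne0$. Let $f_z$ be the power series with coefficients $(\mathcal C\mathsf u^*)_{z,p}$. It is analytic near $[-1,1]$, and it is nonzero for some position $z$ that has free bits.

At such a position, the support of $\mu$ accumulates at zero. To see this, note that nonzero messages spread from the fixed bits to every position with positive probability. Moreover, if $x$ is in the support, so is $\theta x^{l-1}$, since the root may have a single check with all its children at $z$.

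Thus $\varphi=f_z(\mu)$, where $z$ is now the position of the root, satisfies
$$\langle\mathsf u(\varphi),\mathcal C\mathsf u^*\rangle=\sum_z\mathbb E_zf_z(\mu)^2>0 .$$
By (22), this pairing is unchanged when $\varphi$ is replaced by $B^k\varphi$. The moments of $B^k(B\varphi-\varphi)$ decay geometrically, and by (23) so do its norms. Hence $B^k\varphi$ converges in $L^2$ to some $\Delta\ne0$ with $B\Delta=\Delta$. This function depends on the times only through the pattern of fixed bits. We restrict to such functions from now on.

**Step 4: no such solution exists.** Proposition 8 applies on $[0,s]$ for every $s<s^\dagger$. In Lemma 6, let $\epsilon\to0$ and then $s\uparrow s^\dagger$. We obtain
$$(\mathbb E f^b-\mathbb E f)^2\le C_{k,D_0}\big(\mathsf F_P(\mu)-\mathsf F_P(b)\big)\tag{24}$$
for local beliefs $b$, and by approximation for all beliefs.

Take $f=\xi\sigma_o$, where $\xi$ is a tame function of the history. At free bits take $b=\tanh(\operatorname{atanh}\mu+\alpha X)$, with $X$ bounded. Put $\dot b=(1-\mu^2)X$. Subscripts now denote rerooting, as for beliefs.

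The maximizer in $\Phi_a$ is proportional to $\psi_a\exp(\sum_ih_i\sigma_i)$, for suitable fields $h_i$. Let $\Omega_a$ be its covariance matrix on the free bits, and let $\Omega_a^0$ be the diagonal part. Legendre duality gives
$$\partial_i\Phi_a=\operatorname{atanh}b_i-h_i,\qquad\nabla^2\Phi_a=(\Omega_a^0)^{-1}-\Omega_a^{-1}.$$
Since $\psi_a$ is bounded above and below, $|\partial_i\Phi_a|\le\beta$ and $\Omega_a\succeq c\,\Omega_a^0$. We may therefore differentiate twice under the expectation.

At $\alpha=0$ the $h_i$ are the BP fields $h_{i\to a}$, and $\partial_i\Phi_a=\hat h_{a\to i}$. By unimodularity and the BP equations, the first variation of $\mathsf F_P$ vanishes. Thus $\mathsf F_P(\mu)-\mathsf F_P(b)=\frac12\alpha^2\mathcal Q(X)+o(\alpha^2)$, where
$$\mathcal Q(X)=\mathbb E\Big[\dot b_oX_o+\frac1l\sum_{a\in\partial o}\dot b_{\partial a}^{\mathsf T}\big(\Omega_a^{-1}-(\Omega_a^0)^{-1}\big)\dot b_{\partial a}\Big].$$
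Letting $\alpha\to0$ in (24) gives
$$(\mathbb E[\xi\dot b_o])^2\le\tfrac12C_{k,D_0}\,\mathcal Q(X).\tag{25}$$

The form $\mathcal Q$ is bounded by $C\,\mathbb E[(1+\deg o)X_o^2]$. So (25) extends to every $X$ for which this expectation is finite. This includes $X=\Delta/(1-\mu^2)$ at free bits. Indeed, $\Delta=B\Delta$ gives $|X|\le C\sum_{|v|=1}|\Delta(\mathbb T_v)|$.

Evaluate $\Delta$ on the subtree behind each directed edge. Since $B\Delta=\Delta$, this gives a solution $(\dot h,\dot{\hat h})$ of the linearized BP equations, with
$$X_i=\dot h_{i\to a}+\dot{\hat h}_{a\to i}=\sum_{a'\in\partial i}\dot{\hat h}_{a'\to i},\qquad \dot b_{\partial a}=\Omega_a\,(\dot h_{i\to a})_i .$$
The $i$th entry of $(\Omega_a^{-1}-(\Omega_a^0)^{-1})\dot b_{\partial a}$ is then $-\dot{\hat h}_{a\to i}$. By unimodularity,
$$\mathcal Q(X)=\mathbb E\Big[\dot b_o\Big(X_o-\sum_{a\in\partial o}\dot{\hat h}_{a\to o}\Big)\Big]=0 .$$
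Now (25) gives $\mathbb E[\xi\Delta]=0$ for every tame $\xi$. So $\Delta=0$, contradicting Step 3.

Therefore $\kappa<1$ on $[0,s^*]$, condition (13) holds, and Proposition 8 proves Theorem 4. ∎
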